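# A CONVEXITY PROOF OF THE CONVERGENCE OF THE WORD2VEC PARTITION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Key words:** word embeddings, partition function, WORD2VEC, Jensen's inequality.

**AMS Mathematics Subject Classification:** 68T50, 60E15.

**Abstract.** Mynbaev and Assylbekov proved that the WORD2VEC partition function has mean tending to one and variance tending to zero as the dimension grows. In their model the word vectors are independent and centered Gaussian, their common covariance matrix decays fast enough, and the context vectors are their images under an orthogonal map. We prove this theorem using convexity, the triangle inequality and a one-dimensional Gaussian integral. The argument needs no independence, and the only decay it requires is that the trace of the covariance matrix tend to zero. It also gives an explicit error bound that depends on this trace alone.

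## 1 Introduction and main results

A static word embedding model, such as WORD2VEC [6], scores a pair of words by an inner product of two vectors. The scores are exponentiated and then divided by a normalizing sum, called the partition function. When this sum is close to a constant, it can be ignored, and the inner products acquire a direct probabilistic meaning.

Arora et al. [1] proved concentration of the partition function in a latent discourse model with a large vocabulary, and Khalife et al. [4] weakened their assumptions. Assylbekov and Takhanov [2] introduced the model considered here, with isotropic word vectors, and argued by approximation that its partition function is close to one. Our starting point is the paper of Mynbaev and Assylbekov [5], who changed the assumption on the covariance matrix and obtained a limit theorem in growing dimension. We know of no proof of that theorem other than theirs, and our purpose is to give a simpler one.

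### 1.1 Notation

The Euclidean norm of a vector $\mathbf x$ is $\|\mathbf x\|_2$. A matrix $\mathbf\Sigma$ has entries $\Sigma_{kl}$, rows $\mathbf\Sigma_k$, trace $\operatorname{Tr}(\mathbf\Sigma)$ and largest singular value $\|\mathbf\Sigma\|_{\sigma_\infty}$. For a random variable $X$, we write $\mathbb E[X]$ for the mean, $\mathbb V[X]$ for the variance, and $\|X\|_{L^2}=(\mathbb E[X^2])^{1/2}$.

### 1.2 Word modelling and the partition function

Each word $i$ of a vocabulary $\mathcal W=\{1,\dots,n\}$ has a word vector $\mathbf w_i\in\mathbb R^d$, a context vector $\mathbf c_i\in\mathbb R^d$ and a unigram probability $p_i\ge0$, with $\sum_i p_i=1$. The model assigns probability $p_ie^{\mathbf w_j^\top\mathbf c_i}/Z_j$ to seeing $i$ near $j$, where

$$
Z_j=\sum_{i=1}^n p_i\,e^{\mathbf w_j^\top\mathbf c_i}
$$

is the partition function. In [2, 5] the approximation $Z_j\approx1$ is a step towards the conjecture that context vectors are reflections of word vectors in about half of the coordinates. Here we deal only with $Z_j$.

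The analysis of $Z_j$ in [5] has four parts:

(i) estimates of matrix products in Schatten–von Neumann norms;

(ii) a formula expressing the moment generating function of a Gaussian quadratic form through a determinant;

(iii) asymptotics of this determinant, found by expanding it over permutations and counting their fixed points;

(iv) a treatment of the variances and covariances of the summands of $Z_j$ in four cases.

We use none of them. Instead, we dominate $|Z_j-1|$ pointwise by a weighted average of random variables that all have the same distribution. The $L^2$ norm of such an average is at most that of a single term, however the terms depend on each other. This one estimate controls both the mean and the variance.

The inequalities involved are classical. Combining $|xy|\le(x^2+y^2)/2$ with convexity of the exponential is the standard way to show that a product of sub-Gaussian variables is sub-exponential [7, Lemma 2.7.7]. Our averaging over coordinates imitates the usual proof of the triangle inequality for Orlicz norms. Jensen's inequality was applied to the partition function of a different language model by Goldberger and Melamud [3]. Our contribution is the use of these devices to prove the theorem of [5].

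### 1.3 Main result

The hypotheses are those of [5]. The matrices $\mathbf\Sigma$ and $\mathbf Q$ below may depend on $d$, and we allow $n$, $j$ and the $p_i$ to depend on $d$ as well.

**Assumption 1.** The vectors $\mathbf w_1,\dots,\mathbf w_n$ are independent with common distribution $\mathcal N(\mathbf 0,\mathbf\Sigma)$, where $\mathbf\Sigma$ is positive definite. There are a constant $m>0$ and a positive function $f$ with $d^2f(d)\to0$ as $d\to\infty$ such that

$$
\|\mathbf\Sigma\|_{\sigma_\infty}\le mf(d),\qquad \max_k\|\mathbf\Sigma_k\|_2^2\le m\,d\,f^2(d). \tag{1.1}
$$

**Assumption 2.** There is an orthogonal matrix $\mathbf Q$ such that $\mathbf c_i=\mathbf Q\mathbf w_i$ for all $i\in\mathcal W$.

**Theorem 1.1** (Mynbaev and Assylbekov [5, Theorem 1.1]). *If Assumptions 1 and 2 hold, then $\mathbb E[Z_j]\to1$ and $\mathbb V[Z_j]\to0$ as $d\to\infty$.*

Section 2 contains the single estimate on which the proof rests. In Section 3 we deduce the theorem and then note that Assumption 1 can be weakened.

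## 2 Auxiliary statement

**Lemma 2.1.** *Let each $\mathbf w_i$ have distribution $\mathcal N(\mathbf 0,\mathbf\Sigma)$, where $\mathbf\Sigma$ is positive definite and $\tau:=\operatorname{Tr}(\mathbf\Sigma)<1/4$. If Assumption 2 holds, then for every $j\in\mathcal W$*

$$
\mathbb E\big[(Z_j-1)^2\big]\le(1-4\tau)^{-1/2}-2(1-2\tau)^{-1/2}+1. \tag{2.1}
$$

*Proof.* Write the $k$-th coordinate of $\mathbf w_i$ as $\sqrt{\Sigma_{kk}}\,G_{ik}$, so that each $G_{ik}$ is standard normal. Put $a_k=\Sigma_{kk}/\tau$. These numbers are positive and sum to one. Since $\|\mathbf c_i\|_2=\|\mathbf w_i\|_2$,

$$
|\mathbf w_j^\top\mathbf c_i|\le\frac{\|\mathbf w_i\|_2^2+\|\mathbf w_j\|_2^2}{2}
=\sum_{k=1}^d\frac{a_k}{2}\big(\tau G_{ik}^2+\tau G_{jk}^2\big)
$$

for all $i$, including $i=j$. The function $h(x)=e^x-1$ is increasing and convex, and $|h(x)|\le h(|x|)$ because $e^x+e^{-x}\ge2$. Hence, by Jensen's inequality,

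$$
|Z_j-1|=\Big|\sum_{i=1}^np_i\,h(\mathbf w_j^\top\mathbf c_i)\Big|
\le\sum_{i=1}^n\sum_{k=1}^d\frac{p_ia_k}{2}\big[h(\tau G_{ik}^2)+h(\tau G_{jk}^2)\big].
$$

The right side is a convex combination of variables distributed as $h(\tau G^2)$, where $G\sim\mathcal N(0,1)$. The triangle inequality therefore gives $\|Z_j-1\|_{L^2}\le\|h(\tau G^2)\|_{L^2}$, that is,

$$
\mathbb E\big[(Z_j-1)^2\big]\le\mathbb E\big[e^{2\tau G^2}\big]-2\,\mathbb E\big[e^{\tau G^2}\big]+1.
$$

This is (2.1), since for $t<1/2$

$$
\mathbb E\big[e^{tG^2}\big]=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-(1-2t)x^2/2}\,dx=(1-2t)^{-1/2}. \qquad\square
$$

## 3 Convergence of means and variances in Theorem 1.1

*Proof of Theorem 1.1.* By the first inequality in (1.1),

$$
\tau=\operatorname{Tr}(\mathbf\Sigma)\le d\,\|\mathbf\Sigma\|_{\sigma_\infty}\le m\,d\,f(d)\to0.
$$

So Lemma 2.1 applies for all large $d$, and the right side of (2.1) tends to $1-2+1=0$. Consequently

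$$
\big(\mathbb E[Z_j]-1\big)^2+\mathbb V[Z_j]=\mathbb E\big[(Z_j-1)^2\big]\to0.
$$

Both terms on the left are nonnegative, so both tend to zero. $\square$

The proof used neither independence nor the second inequality in (1.1). Moreover, the right side of (2.1) equals $3\tau^2+O(\tau^3)$ as $\tau\to0$. We have thus also proved the following.

**Corollary 3.1.** *Let each $\mathbf w_i$ have distribution $\mathcal N(\mathbf 0,\mathbf\Sigma)$ with $\mathbf\Sigma$ positive definite, the joint distribution being arbitrary. If Assumption 2 holds and $\tau=\operatorname{Tr}(\mathbf\Sigma)\to0$, then*

$$
\mathbb E[Z_j]=1+O(\tau),\qquad \mathbb V[Z_j]=O(\tau^2),
$$

*uniformly in $n$, $j$, $\mathbf Q$ and the unigram probabilities. Under Assumptions 1 and 2, these errors are $o(d^{-1})$ and $o(d^{-2})$, respectively.*

**Remark 3.1.** The condition $\tau\to0$ cannot be relaxed if the conclusion is to hold for every $\mathbf Q$ and all unigram probabilities. Take independent word vectors and let $\mathbf Q$ be the identity matrix $\mathbf I$. The inequality $e^x\ge1+x$ gives

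$$
\mathbb E[Z_j]\ge1+\sum_{i=1}^np_i\,\mathbb E[\mathbf w_j^\top\mathbf w_i]=1+p_j\tau.
$$

If $p_j$ stays bounded away from zero, then $\mathbb E[Z_j]\to1$ forces $\tau\to0$. The isotropic choice $\mathbf\Sigma=\mathbf I/d$ of [2] has $\tau=1$, and it is covered neither by Theorem 1.1 nor by Corollary 3.1.
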